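# Freezing the LevelArray: A Tight $\sqrt{\log n}$ Bound for Memoryless Probing in Infinite Executions

Claude

*Autonomous unpublished manuscript*

## Abstract

The LevelArray of Alistarh, Kopinsky, Matveev and Shavit lets $n$ processes repeatedly acquire and release slots of a linear-size array. Against an oblivious adversary, an acquisition takes $O(\log\log n)$ steps with high probability. For infinite executions, this guarantee assumes a *compact* schedule, in which every slot is released within polynomially many steps.

We show that this assumption cannot simply be dropped, for the LevelArray or for any wait-free algorithm that draws a fresh probe sequence from a fixed distribution and takes the first free slot. For each such algorithm in linear space, there is an oblivious adversary that starts from the empty array and eventually makes each acquisition take $\Omega(\sqrt{\log n})$ steps with probability at least $n^{-\epsilon}$. We give a matching algorithm: the acquisition running at any fixed time takes $O(\sqrt{\log n})$ steps with high probability, under every oblivious adversary. For the LevelArray itself, the adversary can permanently raise the expected cost to $\Omega(n)$.

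The main tool is a simulation that lets processes with fixed inputs, running under a fixed schedule, measure the array and act on the result. The executions it produces are extremely long, so the lower bounds concern the infinite-execution guarantee and not the polynomial-length one.

## 1 Introduction

In long-lived renaming, processes repeatedly register, obtaining a small unique name, and later deregister. A common solution is an *activity array*, in which a process probes test-and-set slots until it wins one. Uniform probing in linear space takes $\Theta(\log n)$ steps with high probability. The LevelArray [1] reduces this to $O(\log\log n)$ by probing batches of decreasing size, so that the later batches stay almost empty.

The analysis in [1] has two parts. The first covers executions of polynomial length. The second covers infinite executions, provided that the schedule is compact. The authors motivate compactness with a scenario in which the adversary runs the array until it happens to be overcrowded, and then lets a single process register over and over.

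Their adversary, however, is oblivious, and does not know when the array is overcrowded. One might therefore suspect that compactness is an artifact of the proof. Load balancing points the same way: the two-choice $\log\log n$ bound holds at every fixed moment of an infinite oblivious sequence of insertions and deletions [7, 11]. Can an activity array keep its $O(\log\log n)$ bound forever, with no assumption on the schedule?

In this paper we answer the question for *probing algorithms*. These are wait-free algorithms in which each registration draws a fresh sequence of slots from a fixed distribution, and takes the first free one. The probes within a sequence may be arbitrarily correlated. Operations may also be padded to a common minimum length, which is the obvious defense against timing attacks.

Our main result is a lower bound. For every probing algorithm on $m$ slots and every $1\le k\le n/6$, some oblivious adversary eventually makes each registration take more than $k$ steps with probability at least $(n/12m)^{5k^2}$ (Theorem 1). Conversely, a two-level algorithm attains the corresponding upper bound at every fixed time, and has constant expected cost (Theorem 2). For $5n\le m\le n^2$, the best high-probability bound that a probing algorithm can guarantee at every fixed time is therefore
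$$\Theta\left(\sqrt{\frac{\log n}{\log (m/n)}}\right).$$
In linear space this is $\Theta(\sqrt{\log n})$. To our knowledge, the best previous lower bound was $\Omega(\log\log n)$ [2, 8].

The LevelArray is far from this optimum. The discussion in [1] anticipates that its expected cost remains constant under overcrowding. We show that an oblivious adversary with a non-compact schedule can make the expected cost $\Omega(n)$ from some point on (Theorem 3).

The lower bounds exploit a mismatch in the model: the schedule lists *steps*, while the inputs list *operations*. Suppose a process runs alone, registering and deregistering many times. How far it advances in its input depends on the mean cost of a registration in the current state. Its position is thus a measurement, and the adversary can write a different continuation at each position where it might stop. In this way, an entire decision tree fits into a straight-line input.

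Such processes can wait for a rare bad state. This alone does not suffice, because the processes that *form* the bad state cannot measure while they hold their slots, and they leave on schedule. The measuring processes must therefore copy the state as it is dismantled. Each of the $k$ slots blocking a probe sequence is copied with probability $2^{-O(k)}$, so the sequence stays blocked with probability $2^{-O(k^2)}$. This accounts for the square root.

**Roadmap.** Section 2 defines the model, and Section 3 discusses earlier work. Section 4 develops the simulation. Section 5 proves the three theorems, and Section 6 lists open questions.

## 2 System Model and Problem Statement

We use the model of [1]. There are $n$ processes and $m$ test-and-set slots, all initially free. Each process has an *input*, which is a string of the following operations.

- $\mathsf{Get}$ acquires a slot.
- $\mathsf{Free}$ releases that slot in one step.
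- $\mathsf{Call}$ takes one step and does not touch the array.

In each input, $\mathsf{Get}$ and $\mathsf{Free}$ alternate, beginning with $\mathsf{Get}$. A $\mathsf{Collect}$, which only reads the array, counts as $m$ calls. Finite inputs are extended with calls.

A *schedule* is a sequence of process identifiers, one per step. An *oblivious adversary* knows the algorithm, and fixes the schedule and all inputs in advance. It need not schedule every process infinitely often. Logarithms are in base two.

**Definition 1 (Probing Algorithms).** A probing algorithm consists of a distribution $\mathcal D$ on sequences in $[m]^D$, for some finite $D$, and an integer $1\le K\le D$. Each $\mathsf{Get}$ independently draws $s\sim\mathcal D$, and applies test-and-set to $s_1,s_2,\dots$ until it wins a slot. If it wins at probe $j<K$, it then idles for $K-j$ steps. In every execution, each $\mathsf{Get}$ must win within $D$ probes.

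Every sequence in the support contains at least $n$ distinct slots, since all processes might draw it. In particular, $m\ge n$. The LevelArray and the deterministic scan are probing algorithms with $K=1$. So are uniform and linear probing, once they are cut off by a backup scan. The definition excludes algorithms that use identifiers, auxiliary shared memory, or information retained from earlier operations.

**Definition 2 (Long-Run Cost).** Fix a constant $\gamma\ge1$. For $k\ge1$, a step is *$k$-late* if it belongs to a $\mathsf{Get}$ that has already taken at least $k$ steps. The *long-run cost* of an algorithm is the least $k$ such that, for every oblivious adversary and every $t$, step $t$ is $k$-late with probability at most $n^{-\gamma}$.

By a union bound, this controls any window of polynomial length, however late it occurs, once $\gamma$ is large enough.

## 3 Related Work

Moir and Anderson [10] studied long-lived renaming and gave the test-and-set scan that we use as a backup. The multilevel layout comes from Broder and Karlin [5]. Alistarh, Aspnes, Giakkoupis and Woelfel [2] applied it to one-shot renaming, and proved an $\Omega(\log\log n)$ lower bound for linearly many test-and-set objects.

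Probing algorithms are the concurrent form of the greedy open-addressing schemes studied by Yao [12]. Farach-Colton, Krapivin and Kuszmaul [8] determined the high-probability cost of such schemes without deletions. It is $\Theta(\log\log n)$ at constant load.

Cole et al. [7] and Vöcking [11] analyzed two-choice allocation under unbounded oblivious sequences of insertions and deletions. Bansal and Kuszmaul [3] found oblivious attacks on the heavily loaded case. The adversaries in these works order whole operations, so running times cannot affect which operations occur.

Golab, Higham and Woelfel [9] showed that replacing atomic operations by implementations can strengthen a weak adversary. Closer to our mechanism, Chen, Zilberstein, Myers and Silva [6] point out that random control flow shifts a program's position in an oblivious schedule, and thereby leaks information. Our simulation amplifies a leak of this kind into arbitrary decision trees. Bender et al. [4] design primitives that tolerate timing-aware users under a stochastic scheduler. Definition 2 follows their practice of quantifying over times.

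The closest work is [1] itself. It suggests waiting for an overcrowded state, but gives no oblivious way to do so. Our Lemma 5 also adapts the counting argument of its Lemma 2.

## 4 The Adversary

We describe our adversaries as *scripts*, which appear to be adaptive, and then compile the adaptivity away. A script divides the processes into *workers*, whose inputs are fixed, and *observers*.

For a set $X$ of fewer than $n$ slots, let $\nu(X)$ be the expected number of steps of the pair $\mathsf{Get}\ \mathsf{Free}$, run alone when exactly $X$ is occupied. A script is a fixed finite sequence of commands of three types.

- $\mathit{step}(p)$: worker $p$ takes one step.
- $\mathit{look}(q)$: observer $q$ learns $\nu(X)$, where $X$ is the occupied set.
- $\mathit{offer}(q)$: observer $q$ accepts or declines, according to a prescribed function of the values it has learned. If it accepts, it runs a $\mathsf{Get}$ alone and keeps the slot.

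An observer that has accepted ignores all later commands.

**Lemma 1 (Simulation).** *For every probing algorithm, every script and every $\delta>0$, there are inputs for the observers and a finite schedule with the following property. The execution can be coupled with the script so that, with probability at least $1-\delta$, both end with the same slots held by the same processes, and with the workers in the same local states.*

*Proof.* Each $\mathit{step}$ command becomes one step of the schedule. Each command to an observer becomes a *turn*, which is a run of consecutive steps of that observer. Fix an observer $q$, and number its commands $1,\dots,r$. Its $i$th turn will have $\lfloor t_iM\rfloor$ steps, where the integer $M$ is chosen last.

We build the input of $q$ as a *word* made of single $\mathsf{Get}$ and $\mathsf{Free}$ operations and two kinds of blocks. The block $C(a)$ consists of $\lfloor aM\rfloor$ calls. The block $P(a)$ consists of $\lfloor aM\rfloor$ pairs $\mathsf{Get}\ \mathsf{Free}$. The *$v$-length* $\|w\|_v$ of a word $w$ counts $a$ for each $C(a)$, $va$ for each $P(a)$, and zero for single operations.

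Let $v_1>\dots>v_d$ be the finitely many values of $\nu$. Let $\Delta$ be the smallest gap between them, or $1$ if $d=1$. By backward induction on $i$, we define $t_i$ and a word $w(i,h)$ for each list $h$ of possible answers to the looks before command $i$. Start with $w(r+1,h)=C(1)$.

If command $i$ is an offer, set $t_i=2$ and
$$w(i,h)=\begin{cases} C(2)\ w(i+1,h) & \text{if $q$ declines on $h$,}\\ C(1)\ \mathsf{Get}\ C(2+t_{i+1}+\dots+t_r)\ \mathsf{Free} & \text{if $q$ accepts on $h$.}\end{cases}$$

If command $i$ is a look, write $w_e=w(i+1,hv_e)$, and set
$$\Lambda=\max_h\sum_{e=1}^d\|w_e\|_{v_1},\qquad a=\frac{\Lambda+1}{\Delta},\qquad t_i=2+av_1 .$$
For a given $h$, let $\Lambda_e=\sum_{e'<e}\|w_{e'}\|_{v_e}$, which lies in $[0,\Lambda]$. Put $b_1=1$ and, for $e\ge2$,
$$b_e=a(v_{e-1}-v_e)-\Lambda_e+\Lambda_{e-1}\ge1.$$
Define
$$w(i,h)=C(1)\ P(a)\ C(b_1)\,w_1\ C(b_2)\,w_2\cdots C(b_d)\,w_d .$$
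The sum of the $b_e$ telescopes, so the part of this word before $w_e$ has $v_e$-length
$$1+av_e+\bigl(1+a(v_1-v_e)-\Lambda_e\bigr)+\Lambda_e=t_i. \tag{1}$$

The input of $q$ is $w(1,\varnothing)$. Every word $w(i,h)$ is well formed and ends with no slot held. Every such word begins with at least $M$ calls and, for $i>1$, is preceded by at least $M$ calls.

Couple the execution with the script by using the same probe sequences for the workers' operations and for accepted offers. We claim that the two agree after each command, except with small probability, and that the following invariant holds:

> If $q$ has learned $h$ and has not accepted before command $i$, then it begins turn $i$ within $2(i-1)M^{2/3}$ positions of the start of $w(i,h)$.

For large $M$ we have $2rM^{2/3}<M/2$. The invariant then places $q$ in a run of calls, holding no slot. We check each type of command.

A declined offer executes only calls, and preserves the invariant.

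In an accepted offer, $q$ completes the single $\mathsf{Get}$ during its turn. The block that follows is longer than all its remaining steps together, so it never reaches the $\mathsf{Free}$.

For a look, suppose the occupied set $X$ has $\nu(X)=v_e$. Imagine running $q$ alone until it reaches the start of $w_e$. Every $\mathsf{Get}$ on the way starts from $X$, including those inside $w_1,\dots,w_{e-1}$. The $O(M)$ pairs in the $P$ blocks therefore have independent, bounded costs with mean $v_e$. Single operations and rounding contribute $O(1)$ steps. Here the implied constants do not depend on $M$.

By (1) and Chebyshev's inequality, this imagined run takes $\lfloor t_iM\rfloor\pm 2iM^{2/3}$ steps, except with probability $O(M^{-1/3})$. The start of $w_e$ has $M$ calls on each side. Hence the actual turn ends within $2iM^{2/3}$ positions of it, and the occupied set is again $X$.

A union bound over the commands of all observers completes the proof, for $M$ large enough. $\square$

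**Jobs.** We want workers to perform whole operations at prescribed points of a script. Suppose a worker has $N$ *jobs*, each a string of operations taking at most $J$ steps. Follow each job in its input by $NJ$ calls. Job $i$ is then performed entirely during the worker's steps $(i-1)NJ+1,\dots,iNJ$. A script *runs* the job by issuing these $NJ$ step commands.

**Watching.** A job is *watched* if every observer looks before its first step command and after each of its step commands. We watch only jobs that begin with the worker holding no slot. A reading is *high* if it exceeds the first reading, and *low* otherwise.

**Lemma 2.** *Consider the readings of a watched job, as seen by an observer that holds no slot.*

1. *Readings are low while the worker holds no slot.*
2. *The readings taken between a win and the next $\mathsf{Free}$ are all equal. They are high if the win occurred at a probe $j\ge K$.*
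3. *If a $\mathsf{Get}$ directly follows a $\mathsf{Free}$ and wins at probe $j$, then exactly $j$ readings are taken between that $\mathsf{Free}$ and the win.*

*Proof.* Let $X$ be the set held by the other processes. Each reading is $\nu(X)$ or $\nu(X\cup\{a\})$, where $a$ is the worker's slot. This gives part 1 and the first half of part 2.

Occupying $a$ does not decrease the cost of any probe sequence. If the worker won $a$ at probe $j\ge K$, it raises the cost of the worker's own sequence from $j$ to at least $j+1$. That sequence has positive probability, so $\nu(X\cup\{a\})>\nu(X)$.

For part 3, there is one reading after the $\mathsf{Free}$ and one after each of the $j-1$ failed probes. $\square$

## 5 Analysis

### 5.1 The Lower Bound

**Theorem 1.** *Let $n\ge6$ and $1\le k\le n/6$. For every probing algorithm on $m$ slots, there are an oblivious adversary and a finite time $T$ with the following properties. After time $T$ only one process is scheduled, and its input ends in an infinite loop of $\mathsf{Get}\ \mathsf{Free}$.*

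1. *Each $\mathsf{Get}$ of this loop takes more than $k$ steps with probability at least $(n/12m)^{5k^2}$.*
2. *Each window of $2k+1$ consecutive steps after time $T$ contains a $k$-late step with probability at least $(n/12m)^{5k^2}$.*

**Preliminaries.** If $K>k$, a single looping process proves the theorem, so assume $K\le k$. For a sequence $s$, let $S(s)=\{s_1,\dots,s_k\}$. Define
$$f(X)=\Pr_{s\sim\mathcal D}[S(s)\subseteq X],$$
the probability that a $\mathsf{Get}$ run alone from $X$ fails its first $k$ probes. Set
$$\beta=\frac n{12m},\qquad \varphi=\beta^k,\qquad u=\Bigl\lfloor\frac{n-1}2\Bigr\rfloor\ge\frac n3,\qquad g=\Bigl\lfloor\frac uk\Bigr\rfloor\ge\frac n{6k}.$$

The workers are $u$ *fillers* and one *tester*. There are $k$ groups of $g$ observers. Each filler receives an independent random *label*, equal to $\infty$ with probability $1/2$ and to each of $1,\dots,k$ with probability $1/(2k)$. We fix the labels at the end of the proof.

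The script consists of $R$ *trials*, each with three phases. The parameters $R$ and $L$ are chosen below.

1. **Fill.** The fillers each run a $\mathsf{Get}$, one after another. Let $X$ be the set of their slots.
2. **Test.** The tester runs the watched job $(\mathsf{Get}\ \mathsf{Free})^L$. The trial *passes* if there are exactly $L$ maximal runs of high readings, and consecutive runs are separated by more than $k$ low readings.
3. **Copy.** In round $j=1,\dots,k$, the fillers with label $j$ run $\mathsf{Free}$, and then each observer in group $j$ receives an offer. After round $k$, the remaining fillers run $\mathsf{Free}$.

The observers accept in the first trial that passes. Let $F$ be the set of slots they hold at the end of the script. No other slots are occupied at that point.

**Proof Strategy.** We first show that the trial in which the observers accept is likely to have large $f(X)$. We then show that enough of $X$ survives in $F$.

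**Lemma 3 (Search).** *For suitable $L$ and $R$, with probability at least $2/3$, some trial passes and the first such trial has $f(X)\ge\varphi$.*

*Proof.* A uniformly random set of $u$ slots contains any given set of at most $k$ slots with probability at least $((u-k)/m)^k\ge(2\beta)^k\ge2\varphi$. Hence some set $Z$ with $|Z|\le u$ has $f(Z)\ge2\varphi$. Shrink $Z$ to the union of those sets $S(s)$, for $s$ in the support, that it contains. This does not change $f(Z)$.

If the occupied set is a proper subset of $Z$, then some sequence in the support has $S(s)\subseteq Z$ and has a free slot in $S(s)$. A $\mathsf{Get}$ that draws it wins a slot of $Z$. So with positive probability the first $|Z|$ fillers occupy exactly $Z$. Since $f$ is monotone, a trial that starts from the empty array has
$$p_0:=\Pr[f(X)\ge2\varphi]>0.$$

We now apply Lemma 2. If all $L$ of the tester's $\mathsf{Get}$ operations fail their first $k$ probes, the trial passes. Conversely, if the trial passes, each $\mathsf{Get}$ produced one high run, and the last $L-1$ of them failed their first $k$ probes. Thus
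$$f(X)^L\le\Pr[\text{pass}\mid X]\le f(X)^{L-1}.$$
It follows that
$$\Pr[f(X)<\varphi\mid\text{pass}]\le\frac{\varphi^{L-1}}{p_0(2\varphi)^L},$$
which is at most $1/6$ for large $L$.

Up to and including the first pass, every trial starts from the empty array and uses fresh randomness. The set $X$ of the first passing trial therefore has this conditional distribution. Finally, choose $R$ so that some trial passes with probability at least $5/6$. $\square$

The labels do not affect which trial passes first, or which filler holds which slot in that trial. Give each slot of $X$ the label of its holder. Conditioned on $X$, these labels are independent and have the original distribution.

**Lemma 4 (Copy).** *Condition on the set $X$ of the first passing trial, and suppose $f(X)\ge\varphi$. Then $\mathbb E f(F)\ge3\beta^{5k^2}$.*

*Proof.* For $a\in X$, let $\mu(a)=\Pr_s[a\in S(s)\subseteq X]$. Call $a$ *light* if $\mu(a)<\varphi/(2m)$. Among the sequences with $S(s)\subseteq X$, those with a light slot in $S(s)$ have total probability at most $\varphi/2$. The others therefore have total probability at least $\varphi/2$.

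Fix one of the others, and write its set as $S=\{a_1,\dots,a_d\}$, where $d\le k$. We bound $\Pr[S\subseteq F]$ from below.

Let $E$ be the event that $a_j$ has label $j$ for every $j\le d$, so that $\Pr[E]=(2k)^{-d}$. Let $Y$ be the set of slots in $X\setminus S$ with label $\infty$. It is independent of $E$. Define
$$z_j=\Pr_{s'\sim\mathcal D}\bigl[a_j\in S(s')\subseteq S\cup Y\bigr]\le\mu(a_j).$$

Fix labels satisfying $E$, and suppose that observers hold $a_1,\dots,a_{j-1}$ when round $j$ begins. During this round, fillers still hold $a_{j+1},\dots,a_d$ and all of $Y$. So every slot of $S\cup Y$ other than $a_j$ is occupied, while $a_j$ has been released.

An observer of group $j$ that draws a sequence counted by $z_j$ must then probe $a_j$. It wins that slot unless another observer already has. Thus, given the past, an observer captures $a_j$ in round $j$ with probability at least
$$1-(1-z_j)^g\ \ge\ \frac{z_j}{\mu(a_j)}\Bigl(1-(1-\mu(a_j))^g\Bigr)\ \ge\ \frac{z_j}{\mu(a_j)}\cdot\frac{g\varphi}{4m}.$$
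The first inequality is by concavity. The second holds because $a_j$ is not light and $1-e^{-x}\ge x/2$ on $[0,1]$. Multiplying over the rounds and averaging over the labels gives
$$\Pr[S\subseteq F]\ \ge\ \Bigl(\frac{g\varphi}{8km}\Bigr)^{d}\ \mathbb E_Y\prod_{j=1}^d\frac{z_j}{\mu(a_j)} .$$

To bound the expectation, draw $d$ independent sequences, the $j$th conditioned on $a_j\in S(s')\subseteq X$. The expectation is the probability that all $d$ of their sets lie in $S\cup Y$. These sets contain at most $k^2$ slots outside $S$, each of which is in $Y$ independently with probability $1/2$. So the expectation is at least $2^{-k^2}$.

Since $\beta\le1/12$, we have
$$1\ge\frac{g\varphi}{8km}\ge\frac{\beta^{k+1}}{4k^2}\ge\beta^{2k+1}\qquad\text{and}\qquad 2^{-k^2}\ge6\beta^{k^2}.$$
Summing over the sequences with no light slot,
$$\mathbb Ef(F)\ge\frac{\beta^k}{2}\cdot\beta^{2k^2+k}\cdot6\beta^{k^2}\ge3\beta^{5k^2}.\qquad\square$$

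*Proof of Theorem 1.* By Lemmas 3 and 4, the script has $\mathbb Ef(F)\ge2\beta^{5k^2}$. Fix labels for which this inequality holds. Append the infinite loop to the tester's input, and apply Lemma 1 with $\delta=\beta^{5k^2}$. From then on, schedule only the tester. Choose $T$ late enough that, if the coupling succeeded, the tester has finished the calls preceding its loop.

Given a successful coupling and the set $F$, each $\mathsf{Get}$ of the loop fails its first $k$ probes with probability $f(F)$. The unconditional probability is therefore at least $\mathbb Ef(F)-\delta\ge\beta^{5k^2}$. This proves part 1.

For part 2, consider a window during the loop. Either one of its first $k$ steps is $k$-late, or a new $\mathsf{Get}$ starts within its first $k+1$ steps. In the second case, that $\mathsf{Get}$ takes a $k$-late step inside the window with probability $f(F)$. The same bound follows. $\square$

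### 5.2 A Matching Algorithm

**Theorem 2.** *For large $n$ and $5n\le m\le n^2$, some probing algorithm on $m$ slots has long-run cost $O\bigl(\sqrt{\log n/\log(m/n)}\bigr)$. Each of its $\mathsf{Get}$ operations has constant expected cost, conditioned on any history before it starts.*

**The Algorithm.** Use a *main array* $A$ and a *reserve* $A'$, of $\lfloor(m-n)/2\rfloor$ slots each, and a *backup* of $n$ slots. Let $\rho=n/|A|$, so that $\rho\le\min\{1/2,\,3n/m\}$. Let $k\ge10$ be a parameter. A $\mathsf{Get}$ performs the following stages until it wins, with all random probes uniform and independent.

1. Make $k$ probes in $A$.
2. Make $k$ probes in $A'$.
3. Make $\lceil\log n\rceil$ probes in $A$.
4. Scan the backup from left to right.

The scan always succeeds, as in [10]. By induction on $i$, at most $n-i$ processes are ever simultaneously past backup slot $i$: whenever one passes it, another process holds it, and that process is past slot $i-1$ but not past slot $i$.

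Each probe in $A$ fails with probability at most $1/2$, whatever the state. The four stages thus contribute at most $2$, $k2^{-k}$, $2$ and $1$ to the expected cost. It remains to bound the long-run cost.

**Lemma 5.** *For every oblivious adversary and every $t$, the number of occupied reserve slots just before step $t$ is stochastically dominated by $\mathrm{Bin}(nk,\rho^k)$.*

*Proof.* Fix a process $q$, and let $\tau$ be the number of steps it takes before step $t$. Consider a $\mathsf{Get}$ that starts at $q$'s step $\sigma$ and is followed in the input by $x\le\infty$ calls before the next $\mathsf{Free}$. If it wins at probe $j$, then it holds its slot just before step $t$ exactly when $\sigma+j-1\le\tau<\sigma+j+x$. For a reserve slot we have $k<j\le2k$, and so
$$\sigma+k\le\tau<\sigma+2k+x. \tag{2}$$
Call the operation a *candidate* if (2) holds. This is determined before its first probe.

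After a candidate, any later $\mathsf{Get}$ of $q$ starts at a step $\sigma'\ge\sigma+x+2>\tau-2k+2$. To be a candidate, it also needs $\sigma'\le\tau-k$. So $q$ has at most $k$ candidates.

Generate each probe in $A$ from a uniform variable $U\in[0,1]$, listing the currently occupied slots first. The probe can fail only if $U\le\rho$. For each process $q$ and each $i\le k$, set aside $k$ independent such variables for stage 1 of $q$'s $i$th candidate. This is a valid way to generate the execution, because no variable is inspected before it is used.

A candidate reaches the reserve only if all $k$ of its variables are at most $\rho$. These are $nk$ independent events, each of probability $\rho^k$. $\square$

*Proof of Theorem 2.* Let $\lambda=\max\{6nk\rho^k,\sqrt n\}$. By the Chernoff bound, a binomial variable with mean at most $\lambda/6$ exceeds $\lambda$ with probability at most $2^{-\lambda}$. Since $k\ge10$,
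$$\frac{\lambda}{|A'|}\le\max\{6k\rho^{k+1},n^{-1/2}\}\le\max\{\rho^{k/2},n^{-1/2}\}.$$

If a $\mathsf{Get}$ starts at a given step, the schedule determines the times at which its reserve probes would occur. Apply Lemma 5 at these fixed times. The probability that a $\mathsf{Get}$ starts at the given step and fails all its reserve probes is then at most
$$k2^{-\sqrt n}+\rho^{k^2/2}+n^{-k/2}. \tag{3}$$

If step $t$ is $2k$-late, such a $\mathsf{Get}$ started at one of the previous $D=2k+\lceil\log n\rceil+n$ steps of the same process. So step $t$ is $2k$-late with probability at most $D$ times (3).

Take $k=\bigl\lceil C\sqrt{\log n/\log(m/n)}\,\bigr\rceil$, which is at least $C$. Since $\log(1/\rho)\ge\frac13\log(m/n)$, we have $\rho^{k^2/2}\le n^{-C^2/6}$. For a large enough constant $C=C(\gamma)$, the probability is at most $n^{-\gamma}$. $\square$

**Corollary 1.** *For large $n$ and $5n\le m\le n^2$, the optimal long-run cost of a probing algorithm on $m$ slots is $\Theta\bigl(\sqrt{\log n/\log(m/n)}\bigr)$.*

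*Proof.* Theorem 2 gives the upper bound. If the long-run cost is $k\le n/6$, then Theorem 1 gives $\beta^{5k^2}\le(2k+1)n^{-\gamma}$. As $2k+1\le\beta^{-k^2}$, we obtain $6k^2\log(12m/n)\ge\gamma\log n$. $\square$

### 5.3 The LevelArray

Let $n$ be a large power of two. The LevelArray has batches $B_0,\dots,B_\ell$, where $\ell=\log n-1$, $|B_0|=3n/2$, and $|B_i|=n/2^{i+1}$ for $i\ge1$. A $\mathsf{Get}$ makes $c_i$ uniform probes in each $B_i$ in turn, and then scans a backup of $n$ slots. We assume $1\le c_i\le c$ for a constant $c$.

**Theorem 3.** *There is an oblivious adversary for the LevelArray that eventually schedules only one process, whose input is an infinite loop of $\mathsf{Get}\ \mathsf{Free}$, and under which each $\mathsf{Get}$ of this loop has expected cost $\Omega(n)$. The implied constant depends only on $c$.*

*Proof.* We use *teams* $0,\dots,\ell$ of fillers. Teams $0$ and $1$ have $n/16$ members each, and team $i\ge2$ has $|B_i|$ members. This makes $3n/8-1$ fillers. For each $i$ we also use a group of
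$$g_i=\lfloor n2^{-i/2}/8\rfloor\ge n2^{-i/2}/16$$
observers. There are fewer than $0.43n$ observers in all, which leaves a spare process for the loop.

In each trial, the fillers run the watched job $\mathsf{Get}\ \mathsf{Free}\ \mathsf{Get}$ one at a time, in increasing order of team. Since $K=1$, Lemma 2 tells the observers at which probe each second $\mathsf{Get}$ won, and hence in which batch. The trial passes if, for every $i$, all members of team $i$ end in $B_i$. Then, in rounds $i=\ell,\dots,0$, team $i$ runs $\mathsf{Free}$ and group $i$ receives offers. The observers accept in the first passing trial.

A trial passes with positive probability. Indeed, if all previous fillers landed as required, a member of team $i$ finds an occupied slot in each earlier batch and a free slot in $B_i$. Use enough trials that one passes with probability at least $1/2$.

Consider round $i$ of the first passing trial. Teams $0,\dots,i-1$ are still present. While present, team $0$ occupies $1/24$ of $B_0$, team $1$ occupies $1/4$ of $B_1$, and every other team fills its batch. So each observer of group $i$ reaches $B_i$ with probability at least $\eta=96^{-c}$, and its first probe there is uniform.

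Let $\rho_i$ be the fraction of $B_i$ held by observers after round $i$. Every slot of $B_i$ probed in this round is counted. As $|B_i|\le\frac32n2^{-i}$,
$$\mathbb E[\rho_i\mid\text{earlier rounds}]\ \ge\ 1-e^{-\eta g_i/|B_i|}\ \ge\ 1-e^{-\eta2^{i/2}/24}.$$

Let $\pi$ be the probability that a $\mathsf{Get}$ run alone reaches the backup when exactly the observers' final slots are occupied. If some trial passed, then $\pi\ge\prod_i\rho_i^{\,c}$. Applying Jensen's inequality round by round gives
$$\mathbb E\pi\ge\frac\zeta2,\qquad\text{where }\ \zeta=\prod_{i\ge0}\bigl(1-e^{-\eta2^{i/2}/24}\bigr)^c>0 .$$

End the script by letting $n/4$ fillers run one more $\mathsf{Get}$ each and keep their slots. Suppose $b$ of them reach the backup. Then its first $b$ slots are occupied, so a further $\mathsf{Get}$ has expected cost at least $\pi b$. Given the observers' slots, $b$ has expectation at least $\pi n/4$. Therefore
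$$\mathbb E[\pi b]\ge\frac n4\,\mathbb E[\pi^2]\ge\frac{\zeta^2n}{16}.$$

Apply Lemma 1 with $\delta=\zeta^2/32$, and then schedule only the spare process. Since $\pi b\le n$, each of its $\mathsf{Get}$ operations has expected cost at least $\zeta^2n/32$. $\square$

**Notes on the Argument.** The schedules above stop running the observers, so they are not compact. Fairness alone would not help. The adversary can run the looping process for any prescribed finite time and then resume all the others.

The executions are very long. In Theorem 3, $2^{O(n\log n)}$ trials suffice, and each look multiplies the lengths in Lemma 1 by $2^{O(\log^2n)}$. The schedule preceding the loop thus has length at most $2^{2^{O(n\log n)}}$. Nothing here conflicts with the polynomial-length or compact-schedule theorems of [1].

The LevelArray can be given optimal long-run cost by a small change. Keep its first $\log\log n$ batches, and send any $\mathsf{Get}$ that fails in all of them to the algorithm of Section 5.2, on separate slots. All probe numbers in Lemma 5 shift by the same $O(\log\log n)$ amount, so each process still has at most $k$ candidates. The result uses linear space and has long-run cost $O(\sqrt{\log n})$. It behaves exactly like the LevelArray until some operation passes those batches.

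## 6 Conclusions and Future Work

With no bound on how long names are held, the optimal long-run cost of linear-space probing is $\Theta(\sqrt{\log n})$. The infinite-execution guarantee of [1] therefore needs a restriction on the schedule, and no choice of probe distribution removes that need.

Three questions remain open. First, how soon can an oblivious adversary do damage? The estimate in [1] excludes it for $2^{\Omega(\sqrt n)}$ steps, while our construction is doubly exponential. Second, Theorem 2 identifies operations by the time at which they run. If an operation is instead identified by its position in an input, Theorem 1 still applies, but we know no upper bound better than the $O(\log n)$ of uniform probing. Third, our observers measure mean running times. Can randomized padding, chosen to make the mean independent of the state, restore the $O(\log\log n)$ bound?
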